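# The local minima of a discrete convex function: their patterns and their number

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function on a finite box of $\mathbb Z^n$ is discrete convex, in the sense of Cambini and Riccardi, if it is convex along every direction in $\{-1,0,1\}^n$. Such a function may have many local minima. For two variables we determine all the possible sets of strict local minima. On an $N\times N$ grid their largest size is $\lceil N/2\rceil$, except for $N=4$, where it is $3$. For fixed $n\ge2$ and $N\to\infty$, the largest size on a cube with $N^n$ points lies between $(2^{1-n}-o(1))N^{n-1}$ and $(\frac{2n}{2^n-1}+o(1))N^{n-1}$. The upper bound follows by showing that, in the scaling limit, the local minima concentrate on a rectifiable set which meets each line parallel to an axis at most twice.

**Keywords** Discrete convexity, local minima, directional convexity, non-attacking queens.
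**AMS Math. Subj. Class.** 90C10, 26B25, 05D99, 28A75.

## 1 Introduction

Integer problems are often solved by local search, in which each variable is changed by at most one unit until no improvement is found. With a convex objective and continuous variables, every local minimum is global. With integer variables the search may stop at many different points.

Cambini and Riccardi [3] proposed a notion of discrete convexity which is preserved by sums and which includes the restrictions of ordinary convex functions. They proved that a local minimum is optimal along every line through it with direction in $\{-1,0,1\}^n$. They also gave an example with local minima at $(0,0),(1,2),(2,4),(3,6)$, and then turned to additional regularity assumptions.

Here we ask what happens without further assumptions: where can the local minima lie, and how many can there be? For two variables we answer both questions completely. The strict local minima are built by a recursive rule from single points and from one exceptional family of three-point sets. As a consequence, the pattern in the example of [3] is a worst case on every rectangle except those of sizes $3\times4$ and $4\times4$.

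We then consider $n$ variables. If $m_n(N)$ is the largest number of strict local minima on $\{0,\dots,N-1\}^n$, we prove for each fixed $n\ge 2$ that

$$\frac1{2^{n-1}}\le\liminf_{N\to\infty}\frac{m_n(N)}{N^{n-1}}\le\limsup_{N\to\infty}\frac{m_n(N)}{N^{n-1}}\le\frac{2n}{2^n-1}.$$

Optimality along lines gives only the constant $1$ on the right, so the improvement is exponential in $n$. The same bounds hold for the largest number of distinct values taken at local minima, strict or not.

## 2 Discrete convex functions and their local minima

In this section we recall what is known and collect some simple tools. Throughout, $X\subset\mathbb Z^n$ is a *discrete rectangle*, that is, a product of finite integer intervals. A vector $v\in\{-1,0,1\}^n\setminus\{0\}$ is called *unitary*. A *line* of $X$ is a set $X\cap(x+\mathbb Zv)$ with $x\in X$ and $v$ unitary, and a *triple* consists of three consecutive points of a line. Two points are *neighbours* if their difference is unitary. We write $t_+=\max\{t,0\}$.

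### 2.1 Known results

**Definition 2.1** ([3]) A function $f:X\to\mathbb R$ is *discrete convex* if on every triple

$$f(x)-2f(x+v)+f(x+2v)\ge0. \tag{2.1}$$

A point $x$ is a *local minimum* if $f(x)\le f(y)$ for all its neighbours $y\in X$.

A local minimum is *strict* if all these inequalities are strict. We denote the set of strict local minima by $L(f)$. Since the increments of $f$ along a line are nondecreasing, the following holds; see [3, Theorem 2.3 and Corollary 3.1].

**Proposition 2.1** *A local minimum of a discrete convex function $f$ minimizes $f$ on every line through it. If it is strict, then $f$ strictly increases away from it along these lines. In particular, a line contains at most one point of $L(f)$.*

Thus $L(f)$ is a set of non-attacking queens, and $m_n(N)\le N^{n-1}$. This property alone gives nothing better. Indeed, for a prime $N>2^n$, the solutions of $x_1+2x_2+\dots+2^{n-1}x_n\equiv0\pmod N$ are $N^{n-1}$ non-attacking queens; see [9] for constructions of this kind.

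The optimization literature has concentrated on classes in which local minima are global. These include the integrally convex functions of Favati and Tardella [5], surveyed in [13], and the discrete midpoint convex functions [12]. Kiselman [8] also discusses the failure of this property for restrictions of convex functions. We know of no earlier bound that improves on the count of non-attacking queens.

Convexity along prescribed directions has been studied for functions of real variables, mainly through the associated convex hulls [14, 11, 10, 7]. Products of positive parts of affine functions, used in Section 3, are a standard device in that theory. Our recursive rule is a four-direction version of the rule defining separable permutations [2, 1]. The recent preprint [15] also concerns planar directional hulls and cites [1]. We have not been able to consult its text, and we claim no novelty for a continuous counterpart of the rule. The lattice problem has solutions which no continuous function can produce (Remark 3.1).

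### 2.2 Admissible sets

**Definition 2.2** A nonempty set $A\subseteq X$ is *admissible* in $X$ if $A\subseteq L(f)$ for some discrete convex $f:X\to\mathbb R$. The largest size of an admissible set is denoted by $m(X)$.

The next lemma allows one function to break the ties of another.

**Lemma 2.1** *Let $g$ be discrete convex on $X$, and let $h:X\to\mathbb R$ satisfy (2.1) on every triple on which $g$ is constant. For all large $C$, the function $f=C(e^g-1)+h$ is discrete convex, and $g(x)<g(y)$ implies $f(x)<f(y)$.*

*Proof* If $g_0,g_1,g_2$ are the values of $g$ on a triple, then $e^{g_0}+e^{g_2}\ge2e^{(g_0+g_2)/2}\ge2e^{g_1}$. Equality holds throughout only if the three values coincide. Both claims now follow because $X$ is finite. □

**Theorem 2.1** *For a nonempty set $A\subseteq X$ the following are equivalent:*

*(i) $A$ is admissible;*

*(ii) $A=L(f)$ for some discrete convex $f$;*

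*(iii) $A\subseteq L(f)$ for some injective discrete convex $f$;*

*(iv) the points of $A$ are local minima, with pairwise distinct values, of some discrete convex function.*

*Proof* (i)⇒(ii). Let $A\subseteq L(f)$. At each point of $L(f)\setminus A$, raise $f$ to the least value of a neighbour. Since no two points of $L(f)$ are neighbours, (2.1) holds on triples centred at a modified point. On other triples its left side can only increase. The points of $A$ remain strict local minima, while the modified points do not. Finally, a point $y\notin L(f)$ has a neighbour of value at most $f(y)$, and this remains true after the modification.

(ii)⇒(iii). Add a sufficiently small generic linear function.

(iii)⇒(iv) is immediate.

(iv)⇒(i). Let $g$ be the given function. Put $h(x)=|x-p|^2$ if $g(x)=g(p)$ for some $p\in A$, where $|\cdot|$ is the Euclidean norm, and put $h(x)=0$ otherwise. The function given by Lemma 2.1 has a strict local minimum at every point of $A$. □

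In particular, $m(X)$ is also the largest number of distinct values that a discrete convex function can take at its local minima.

## 3 Local minima in $\mathbb Z^2$

In this section we describe the planar admissible sets and then find their largest size.

### 3.1 The possible patterns

An *octant* is one of the eight open sectors cut out by $x_1=0$, $x_2=0$ and $x_1=\pm x_2$. A *symmetry* is a signed permutation of the coordinates followed by an integer translation. Symmetries preserve discrete convexity.

**Definition 3.1** A *tripod* is the image under a symmetry of a set

$$\{(t,0),\ (0,1),\ (-u,-u)\},\qquad t,u\in\mathbb Z,\quad t\ge2,\quad u\ge1. \tag{3.1}$$

The *decomposable* subsets of $\mathbb Z^2$ are defined recursively. Single points and tripods are decomposable. If $A_1,A_2$ are decomposable and $A_2-A_1=\{q-p:p\in A_1,\ q\in A_2\}$ lies in one octant, then $A_1\cup A_2$ is decomposable.

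By induction, no two points of a decomposable set lie on a common line.

**Theorem 3.1** *Let $X\subset\mathbb Z^2$ be a discrete rectangle. A nonempty set $A\subseteq X$ is the set of strict local minima of a discrete convex function on $X$ if and only if it is decomposable.*

*Proof* By Theorem 2.1 we may work with admissible sets.

*(Necessity)* Let $|A|\ge2$, and let $A\subseteq L(f)$ with $f$ injective and discrete convex. Nonempty subsets of $A$ are admissible. By induction, it therefore suffices to show that $A$ is a tripod or has a partition into nonempty sets $A_1,A_2$ with $A_2-A_1$ in an octant.

Consider the connected graph on $X$ whose edges are the steps $\pm(1,0)$, $\pm(0,1)$, $\pm(1,1)$. Let $\lambda$ be the least value of $f$ for which $A$ lies in one component of $\{f\le\lambda\}$, and let $f(s)=\lambda$. A point $p\in A$ is isolated in $\{f\le f(p)\}$, so $s\notin A$. Hence $A\subseteq K=\{f<\lambda\}$. At least two components of $K$ meet $A$, and each of them contains a point adjacent to $s$.

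By convexity, $K$ meets every line in consecutive points. Consequently, none of the three forms

$$x_1,\qquad x_2,\qquad x_1-x_2$$

takes the same value on two different components of $K$. Each form changes by at most one along an edge. Each form therefore maps the components of $K$ onto pairwise disjoint integer intervals.

*(Case of at least three components meeting $A$)* Translate so that $s=0$, and choose a point adjacent to $0$ in each of these components. On the chosen points each form takes distinct values in $\{-1,0,1\}$. There are thus exactly three points, their sum is zero, and each form vanishes at one of them. Up to $x\mapsto-x$, they are $(1,0)$, $(0,1)$ and $(-1,-1)$.

The values of $x_2$ on the component of $(1,0)$ form an interval which contains $0$ and omits $\pm1$. This component therefore lies on the ray from $0$ through $(1,0)$. The same argument applies to the other two components. By Proposition 2.1,

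$$A=\{(t,0),(0,t'),(-u,-u)\},\qquad t,t',u\ge1,\quad t\ne t'.$$

If $t,t'\ge2$, then $K$ contains $(2,0)$ and $(0,2)$, hence also $(1,1)$. This is impossible, since $(-1,-1)\in K$ and $0\notin K$. So $\min\{t,t'\}=1$, and $A$ is a tripod.

*(Case of two components meeting $A$)* These divide $A$ into sets $A_1,A_2$, and each of the three forms has a constant nonzero sign on $A_2-A_1$. If $x_1$ and $x_2$ have the same sign there, then $A_2-A_1$ lies in an octant. Otherwise the leftmost point of $A$ is higher than its rightmost point.

We have thus proved the claim unless the leftmost point is higher than the rightmost one. In that remaining situation, apply the whole argument after the reflection $x_1\mapsto-x_1$.

*(Sufficiency)* We construct, by induction, a nonnegative discrete convex function on $X$ whose zero set is $A$. Its zeros are strict local minima, since no two of them are neighbours. For $A=\{p\}$ take $|x-p|^2$.

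*(Case of a tripod)* For the set (3.1), put

$$g(x)=(-x_2)_+(x_1-x_2)_++(-x_1)_+(x_2-x_1)_++(x_1+tx_2-t)_+ .$$

Along any line, the two factors of each product are nonnegative, convex and monotone in the same sense. Hence $g$ is discrete convex. Its zero set is

$$Y=\{(j,0):0\le j\le t\}\cup\{(-j,-j)\in X:j\ge0\}\cup\{(0,1)\}.$$

No line contains both $(0,1)$ and a point $(-j,-j)$ with $j\ge1$. So every triple in $Y$ lies in its horizontal part or in its diagonal part. Define $h(j,0)=(1-j/t)^2$ and $h(-j,-j)=(1-j/u)^2$ on these parts, and $h=0$ elsewhere. The two formulas agree at the origin, and Lemma 2.1 gives the required function.

*(Case of a union)* By symmetry assume $A_2-A_1\subset\{0<x_1<x_2\}$. There are $c,d\in\mathbb Z+\frac12$ such that $\ell=x_1-c$ and $\ell'=x_2-x_1-d$ are both negative on $A_1$ and both positive on $A_2$. Since $v_1(v_2-v_1)\le0$ for every unitary $v$, the function $g=(-\ell\ell')_+$ is discrete convex. Its zero set in $X$ is the union of

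$$Y_1=\{\ell<0,\ \ell'<0\},\qquad Y_2=\{\ell>0,\ \ell'>0\}.$$

No line meets both sets, because $Y_2-Y_1$ lies in an octant. Let $f_i$ be the function already constructed for $A_i$. Put $h=f_i$ on $Y_i$ and $h=0$ elsewhere, and apply Lemma 2.1. □

**Example 3.1** The following array is discrete convex, and its three zeros form the smallest tripod:

$$\begin{matrix}6&0&4&8\\3&2&1&0\\0&4&8&12\end{matrix}$$

**Remark 3.1** Tripods are a lattice phenomenon. Suppose that the points (3.1) belong to $L(f)$. Proposition 2.1 gives $f(0,1)<f(1,0)<f(0,0)$ and $f(-1,-1)<f(0,0)$. An extension of $f$ to real arguments which is convex in direction $(1,-1)$ must satisfy $f(\frac12,\frac12)<f(0,0)$. Convexity in direction $(1,1)$ requires the opposite inequality. So $f$ has no extension which is convex in both diagonal directions.

### 3.2 The number of local minima

Call a *frame* one of the four families of linear forms

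$$\pm(x_1,\ x_2-x_1,\ -x_2),\qquad \pm(x_1,\ x_2,\ -x_1-x_2),$$

where the order of the forms is irrelevant. The forms of a frame $\mathcal F=(\ell_1,\ell_2,\ell_3)$ add up to zero. The quantity

$$T_{\mathcal F}(A)=\max_A\ell_1+\max_A\ell_2+\max_A\ell_3$$

is therefore translation invariant. It is the size of the smallest triangle of the corresponding shape containing $A$.

**Lemma 3.1** *If $A$ is decomposable, then $T_{\mathcal F}(A)\ge2(|A|-1)$ for every frame $\mathcal F$.*

*Proof* The claim is trivial for a point. For (3.1) the four values are $t+u+1$ (twice), $t+2u+1$ and $t+2u$, all at least $4$. Signed permutations permute the frames, so the claim holds for all tripods.

Now let $A=A_1\cup A_2$ as in Definition 3.1. Each $\ell_i$ has a constant nonzero sign on $A_2-A_1$. After renaming the sets and the forms, $\ell_1,\ell_2$ are positive there and $\ell_3$ is negative. Then

$$T_{\mathcal F}(A)-T_{\mathcal F}(A_1)-T_{\mathcal F}(A_2)=\min_{A_2}(\ell_1+\ell_2)-\max_{A_1}\ell_1-\max_{A_1}\ell_2\ge2,$$

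and the claim follows by induction. □

**Theorem 3.2** *Let $X\subset\mathbb Z^2$ be a discrete rectangle with $M\times N$ points, $M\le N$. Then*

$$m(X)=\min\{M,\lceil N/2\rceil\},$$

*except for $(M,N)=(3,4)$ and $(4,4)$, where $m(X)=3$.*

*Proof* Take $X=\{0,\dots,M-1\}\times\{0,\dots,N-1\}$. The points $(j,2j)$ with $0\le j<\min\{M,\lceil N/2\rceil\}$ form a decomposable set. A tripod fits in $X$ exactly when $M\ge3$ and $N\ge4$, and its size exceeds $\min\{M,\lceil N/2\rceil\}$ only in the two exceptional cases.

It remains to bound the size of a union $A=A_1\cup A_2$ as in Definition 3.1. Proposition 2.1 gives $|A|\le M$. After a symmetry, $A_2-A_1\subset\{0<x_1<x_2\}$, and each coordinate still varies by at most $N-1$ on $A$. The forms $x_1$ and $x_2-x_1$ both separate $A_1$ from $A_2$ with a gap of at least one. For $\mathcal F=(x_1,x_2-x_1,-x_2)$, Lemma 3.1 yields

$$2(|A|-2)\le T_{\mathcal F}(A_1)+T_{-\mathcal F}(A_2)\le\max_{A_2}x_2-\min_{A_1}x_2-2\le N-3 .$$

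Thus $|A|\le\lceil N/2\rceil$. □

The following consequence of Theorem 3.1 will be needed in higher dimension. Write $w_i(A)=\max_Ax_i-\min_Ax_i$.

**Corollary 3.1** *A planar admissible set $A$ has a spanning tree whose total length, in the maximum norm, is at most $w_1(A)+w_2(A)$.*

*Proof* We use induction on the decomposition. For (3.1), join $(0,1)$ to the other two points. The length is $t+u+1$, while $w_1+w_2=t+2u+1$.

For a union, assume $A_2-A_1\subset\{0<x_1<x_2\}$. Connect the two trees by joining the highest point of $A_1$ to the lowest point of $A_2$. The length of this edge is its vertical extent, namely $w_2(A)-w_2(A_1)-w_2(A_2)$. Since $w_1(A)\ge w_1(A_1)+w_1(A_2)$, the result follows. □

## 4 Local minima in $\mathbb Z^n$, $n\ge2$

From now on $n\ge2$ is fixed, $X_N=\{0,\dots,N-1\}^n$ and $m_n(N)=m(X_N)$. We first exhibit many local minima on a hyperplane. We then show that scaling limits of admissible sets always lie on hypersurfaces, and we bound their density there.

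### 4.1 A lower bound

**Theorem 4.1** *For every $N\ge2$ there is a convex quadratic function whose restriction to $X_N$ has at least $\lfloor N/2\rfloor^{n-1}$ strict local minima.*

*Proof* Let $a=(1,2,\dots,2^{n-1})$, $c=(2^{n-1}-1)(N-1)$ and $f(x)=(a\cdot x-c)^2$. Since $a\cdot v\ne0$ for unitary $v$, every zero of $f$ is a strict local minimum.

Choose $x_1,\dots,x_{n-1}$ successively so that $\sum_{i\le k}2^{i-1}x_i\equiv c\pmod{2^k}$ for each $k<n$. The $k$-th condition fixes only the parity of $x_k$, and so leaves at least $\lfloor N/2\rfloor$ choices. The equation $a\cdot x=c$ then determines an integer $x_n$. It lies in $[0,N-1]$, because $0\le\sum_{i<n}2^{i-1}x_i\le c$. □

### 4.2 Scaling limits of admissible sets

Let $A_N$ be admissible in $X_N$, and consider on $Q=[0,1]^n$ the measures

$$\mu_N=N^{1-n}\sum_{p\in A_N}\delta_{p/N}.$$

Their masses are at most one. Throughout this subsection $N\to\infty$ along a sequence for which $\mu_N$ converges weakly to a measure $\mu$. We denote Hausdorff measure by $\mathcal H^{n-1}$, the coordinate vectors by $e_i$, and the orthogonal projection onto $v^\perp$ by $\pi_v$.

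**Lemma 4.1** *For every unitary $v$, the image of $\mu$ under $\pi_v$ is at most $|v|\,\mathcal H^{n-1}$.*

*Proof* By Proposition 2.1, $\pi_v$ maps $A_N$ injectively into the lattice $\pi_v\mathbb Z^n$, which has $|v|$ points per unit area. Let $\psi\ge0$ be continuous with compact support in $v^\perp$. Then $\int\psi\circ\pi_v\,d\mu_N$ is bounded by a Riemann sum which tends to $|v|\int\psi\,d\mathcal H^{n-1}$. □

Although a line contains at most one point of $A_N$, nearby parallel lines could have their points in unrelated positions. The next lemma rules this out in the limit.

**Lemma 4.2** *For each $i$ there are Borel functions $\alpha_i,\beta_i$ of the coordinates other than $\xi_i$ such that $\xi_i\in\{\alpha_i,\beta_i\}$ for $\mu$-almost every $\xi\in Q$.*

*Proof* *(Step 1: a limit function)* Choose an injective discrete convex $f_N$ with $A_N\subseteq L(f_N)$. On the cell $(x+[0,1)^n)/N$, where $x\in X_N$, let $F_N$ be the normalized rank

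$$N^{-n}\,\#\{y\in X_N:f_N(y)\le f_N(x)\}.$$

In each coordinate direction $F_N$ is first nonincreasing and then nondecreasing, with values in $[0,1]$. After extending it by zero, we get $\|F_N(\cdot+\tau e_i)-F_N\|_{L^1}\le4|\tau|$. By the Kolmogorov–Riesz compactness theorem, we may assume that $F_N\to F$ in $L^1(Q)$, with $F:Q\to[0,1]$ Borel. The distributions of the $F_N$ tend to the uniform distribution on $[0,1]$. Hence

$$\text{every level set of }F\text{ has Lebesgue measure zero.} \tag{4.1}$$

*(Step 2: optimality along lines passes to the limit)* Let $G$ be a bounded Borel function on $Q$. Write $G_\xi(t)$ for its value at the point obtained from $\xi$ by replacing $\xi_i$ with $t$, and put

$$D_iG(\xi)=\iint_{0<s<t<\xi_i}\big(G_\xi(t)-G_\xi(s)\big)_+\,ds\,dt+\iint_{\xi_i<s<t<1}\big(G_\xi(s)-G_\xi(t)\big)_+\,ds\,dt .$$

Thus $D_iG(\xi)=0$ says that $G_\xi$ is nonincreasing before $\xi_i$ and nondecreasing after it, for almost all pairs of arguments. For two such functions, $|D_iG(\xi)-D_iG'(\xi)|\le\int_0^1|G_\xi-G'_\xi|$. Therefore

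$$\int|D_iG-D_iG'|\,d\sigma\le\|G-G'\|_{L^1} \tag{4.2}$$

for every measure $\sigma$ on $Q$ whose projection along $e_i$ is at most Lebesgue measure.

Spread each atom of $\mu_N$ uniformly over its cell, and call the result $\tilde\mu_N$. Then $\tilde\mu_N\to\mu$, and (4.2) holds for both $\tilde\mu_N$ and $\mu$. By Proposition 2.1, $\int D_iF_N\,d\tilde\mu_N=0$. If $G$ is continuous, then so is $D_iG$, and

$$\int D_iF\,d\mu\le\|F-G\|_{L^1}+\lim_N\int D_iG\,d\tilde\mu_N\le2\|F-G\|_{L^1}.$$

Since continuous functions are dense in $L^1$, we obtain

$$D_iF=0\quad\mu\text{-almost everywhere},\qquad i=1,\dots,n. \tag{4.3}$$

This holds for every bounded Borel representative of $F$.

*(Step 3: the two graphs)* By symmetry take $i=1$, and write $\xi=(\xi_1,\eta)$ with $\eta=(\xi_2,\dots,\xi_n)$. The function $D_1F$ is Borel, and it is continuous in $\xi_1$. Let $\alpha(\eta)$ and $\beta(\eta)$ be its least and greatest zeros in $\xi_1$, both set equal to $0$ if there is no zero. These are Borel functions, and $\alpha\le\xi_1\le\beta$ holds $\mu$-almost everywhere. By the definition of $D_1$, the function $F(\cdot,\eta)$ is almost everywhere constant on $(\alpha(\eta),\beta(\eta))$.

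Suppose that $\mu\{\alpha<\xi_1<\beta\}>0$. Then there is an open interval $J$ with rational endpoints such that

$$\mu(J\times E)>0,\qquad E=\{\eta:J\subseteq(\alpha(\eta),\beta(\eta))\}.$$

Let $c(\eta)$ be the mean of $F(\cdot,\eta)$ on $J$. After changing $F$ on a null set, $F(\xi_1,\eta)=c(\eta)$ on all of $J\times E$. By Lemma 4.1, the projection along $e_1$ of the restriction of $\mu$ to $J\times E$ has a Borel density. The set $E'\subseteq E$ where this density is positive has positive Lebesgue measure.

Fix $j\ge2$. By (4.3), almost every $\eta\in E'$ has the following property: on the straight line $\ell=\eta+\mathbb Re_j$, the restriction of $c$ to $E'$ is nonincreasing before $\eta$ and nondecreasing after it, for almost all pairs. By Fubini's theorem, for almost every $\ell$ parallel to $e_j$, almost every point of $E'\cap\ell$ has this property. Taking such points near the two essential extremes of $E'\cap\ell$, we find that

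$$c\text{ is almost everywhere constant on }E'\cap\ell,\text{ for almost every }\ell\text{ parallel to }e_j. \tag{4.4}$$

By the Lebesgue density theorem, there is a cube $R\subseteq[0,1]^{n-1}$ in which $E'$ has relative measure greater than $1-1/n$. Choose $\eta^1,\eta^n$ independently and uniformly in $R$. For $j=2,\dots,n$, obtain $\eta^j$ from $\eta^{j-1}$ by replacing the coordinate of index $j$ with that of $\eta^n$. Each of these $n$ points is uniform in $R$, so with positive probability all of them lie in $E'$. On this event, (4.4) gives $c(\eta^1)=\dots=c(\eta^n)$ almost surely.

Since $\eta^1$ and $\eta^n$ are independent, Fubini's theorem shows that $c$ is constant on a subset of $E'$ of positive measure. Then $F$ is constant on the product of $J$ with that subset, contrary to (4.1). □

The planar classification enters through the following lemma.

**Lemma 4.3** *Let $S\subseteq Q$ be compact with $\mu(S)>0$, and let $j\ge2$. There is a Lipschitz curve $\gamma:[0,1]\to Q$, lying in a plane parallel to $e_1$ and $e_j$, such that the set*

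$$P=\{\gamma_j(t):\gamma(t)\in S\}$$

*has positive length.*

*Proof* Put $\delta=\mu(S)/2$. For each $k$, weak convergence provides $N\ge k$ such that at least $\delta N^{n-1}$ points of $A_N/N$ lie within distance $1/k$ of $S$. One of the $N^{n-2}$ grid planes parallel to $e_1,e_j$ contains at least $\delta N$ of these points.

The points of $A_N$ in this plane form a planar admissible set. By Corollary 3.1, after scaling they lie on a tree of length at most $2$. Traversing each edge twice gives a curve $\gamma^k:[0,1]\to Q$ through them, which lies in the plane and is $4$-Lipschitz in the maximum norm.

The selected points $p/N$ have distinct $j$-th coordinates, by Proposition 2.1. Hence the union $P_k$ of their intervals $[p_j/N,(p_j+1)/N]$ has length at least $\delta$.

By the Arzelà–Ascoli theorem, we may assume that $\gamma^k$ converges uniformly to a Lipschitz curve $\gamma$ in a plane parallel to $e_1,e_j$. Every limit point of a sequence $s_k\in P_k$ belongs to $P$. So every open neighbourhood of $P$ contains $P_k$ for large $k$, and $P$ has length at least $\delta$. □

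A set is *countably $(n-1)$-rectifiable* if it is covered by countably many Lipschitz images of subsets of $\mathbb R^{n-1}$. We use the following standard facts; see [6, 3.1.4, 3.1.8 and Section 3.2].

**Proposition 4.1** *(a) Let $\varphi:\mathbb R^{n-1}\to\mathbb R$ be measurable. The set where a given approximate partial derivative of $\varphi$ exists is measurable. If all of them exist almost everywhere on a measurable set $E$, then $E$ is, up to a null set, a countable union of Borel sets on each of which $\varphi$ is Lipschitz.*

*(b) A countably $(n-1)$-rectifiable Borel set $\Sigma\subset\mathbb R^n$ has a Borel unit normal $\nu$, determined up to sign $\mathcal H^{n-1}$-almost everywhere. For every Borel set $S\subseteq\Sigma$ and every $v\ne0$,*

$$\int_S|\nu\cdot v|\,d\mathcal H^{n-1}=|v|\int_{v^\perp}\#\big(S\cap\pi_v^{-1}(y)\big)\,d\mathcal H^{n-1}(y). \tag{4.5}$$

**Theorem 4.2** *The measure $\mu$ is concentrated on a countably $(n-1)$-rectifiable Borel set $\Sigma\subseteq Q$ which meets every straight line parallel to an axis in at most two points. For every Borel set $S\subseteq\Sigma$,*

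$$\mu(S)\le\int_S\ \min_{v\text{ unitary}}|\nu\cdot v|\ d\mathcal H^{n-1}. \tag{4.6}$$

*Proof* Let $\varphi$ be one of the functions $\alpha_1,\beta_1$ of Lemma 4.2, extended by zero. Restrict $\mu$ to the graph $\xi_1=\varphi(\eta)$ and project it along $e_1$. By Lemma 4.1 the projection has a density. Let $E$ be the set where this density is positive. We claim that every approximate partial derivative of $\varphi$ exists almost everywhere on $E$.

Suppose this fails for the variable $\xi_j$. By Lusin's theorem, there is a compact set $B\subseteq E$ of positive measure such that $\varphi|_B$ is continuous and this derivative exists at no point of $B$. The graph $S$ of $\varphi|_B$ is compact, and $\mu(S)>0$. Let $\gamma$ be the curve given by Lemma 4.3. Since $P$ has positive length, $\gamma_j'\ne0$ on a subset of $\gamma^{-1}(S)$ of positive length.

Outside a set of arbitrarily small length, a Lipschitz curve and its derivative agree with a $C^1$ curve and its derivative. We can therefore find a compact set $\Theta\subseteq\gamma^{-1}(S)$ of positive length and a $C^1$ curve $\tilde\gamma$ such that $\tilde\gamma=\gamma$ on $\Theta$ and $\tilde\gamma_j'\ne0$ on an interval containing $\Theta$.

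The plane of $\gamma$ projects along $e_1$ onto a straight line parallel to $e_j$. On this line $\varphi$ coincides with the $C^1$ function $\tilde\gamma_1\circ\tilde\gamma_j^{-1}$ on a subset of $B$ of positive length. At a density point of that subset the approximate partial derivative exists. This contradiction proves the claim.

By Proposition 4.1(a), applied to $\alpha_1$ and to $\beta_1$, the measure $\mu$ is concentrated on a Borel set which is a countable union of Lipschitz graphs. Let $\Sigma$ be the intersection of this set with the $n$ sets $\{\xi\in Q:\xi_i\in\{\alpha_i,\beta_i\}\}$. This proves the first assertion.

Finally, for Borel $S\subseteq\Sigma$ and unitary $v$, Lemma 4.1 and (4.5) give

$$\mu(S)\le|v|\,\mathcal H^{n-1}(\pi_vS)\le\int_S|\nu\cdot v|\,d\mathcal H^{n-1}.$$

Divide $S$ into finitely many Borel pieces according to which $v$ minimizes $|\nu\cdot v|$. Adding the inequalities for these pieces gives (4.6). □

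### 4.3 The number of local minima

It remains to observe that every hyperplane is almost parallel to some unitary vector. The argument is the classical counting bound for sets with distinct subset sums [4].

**Theorem 4.3** *For every fixed $n\ge2$,*

$$\frac1{2^{n-1}}\le\liminf_{N\to\infty}\frac{m_n(N)}{N^{n-1}}\le\limsup_{N\to\infty}\frac{m_n(N)}{N^{n-1}}\le\min\Big\{\frac12,\ \frac{2n}{2^n-1}\Big\}.$$

*The same bounds hold if only restrictions of convex functions on $\mathbb R^n$ are allowed.*

*Proof* The lower bound is Theorem 4.1, whose function is convex. The upper bound $\frac12$ follows from Theorem 3.2, since $m_n(N)\le N^{n-2}m_2(N)$.

For the other upper bound, take admissible sets $A_N$ of size $m_n(N)$. Pass to a sequence along which the upper limit is attained and $\mu_N$ converges weakly to some $\mu$. The upper limit then equals $\mu(Q)$.

For any $\nu\in\mathbb R^n$, the $2^n$ numbers $\nu\cdot\varepsilon$ with $\varepsilon\in\{0,1\}^n$ lie in an interval of length $\sum_i|\nu_i|$. Two of them are within $\sum_i|\nu_i|/(2^n-1)$ of each other, and the difference of the corresponding vectors $\varepsilon$ is unitary. By Theorem 4.2,

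$$\mu(Q)\le\frac1{2^n-1}\sum_{i=1}^n\int_\Sigma|\nu_i|\,d\mathcal H^{n-1}.$$

The set $\Sigma$ lies in the unit cube and meets each straight line parallel to $e_i$ at most twice. By (4.5), each of the $n$ integrals is at most $2$. □

**Remark 4.1** Both conclusions of Theorem 4.2 are sharp. The hyperplane of Theorem 4.1 gives equality in (4.6). In the plane, the points $((-1)^j2j,\ j)$ with $0\le j\le k$ form a decomposable set, since each is separated by an octant from all the preceding ones. Their scaling limit is V-shaped, so "two points" cannot be replaced by "one point".

**Remark 4.2** For large $n$ the two sides of Theorem 4.3 differ by a factor of about $n$, and the proof of the bound $2n/(2^n-1)$ gives no rate of convergence in $N$. We do not know whether $m_n(N)/N^{n-1}$ tends to $2^{1-n}$ for $n\ge3$, as it does for $n=2$.
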